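# When Does Linear Attention Forget Its Pretraining Tasks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention pretrained on regression tasks in dimension $D$ performs equally well on seen and unseen tasks once the number of tasks is much larger than $D$. This is usually read as the end of memorization. We ask when the weights actually stop revealing which tasks were used. For low-rank tasks and order $D^2$ pretraining prompts, we prove that this happens at a second transition, at order $D^{3/2}$ tasks. We determine the mutual information between one task and the weights, including its constant, and the exact limiting error curve of the optimal membership test. At the transition, the posterior of a task is asymptotically a Gibbs measure in its in-context loss, so thresholding that loss is optimal among all tests that see the weights.

## 1 Introduction

In-context learning (ICL) lets a pretrained model solve a task from the examples in its prompt. Whether it also solves unseen tasks depends on the diversity of pretraining. With few tasks the model favors those it has seen, and with many it generalizes (Raventós et al., 2023).

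For linear attention this change can be located precisely. Lu et al. (2025) place it at a number of tasks $M_0$ proportional to the dimension $D$. Takanami, Takahashi and Kabashima (2026) consider tasks in a subspace of dimension $r$. With long, noiseless contexts, they find that the errors on seen and unseen tasks coincide as soon as $M_0>r$. They also isolate a *memorization noise* in the prediction, whose variance is smaller for tasks that resemble the pretraining pool.

However, equal average errors do not imply that a task has been forgotten. The memorization noise suggests a different question: **given the trained weights and a task, can one tell whether the task was in the pool, and how much diversity makes this impossible?**

In this work, we answer the question in the model of Takanami et al. First, we show that the weights retain $\Omega D^3/(2M_0^2)$ nats about each task, for an explicit constant $\Omega$ (Section 4). Second, we establish a *forgetting transition* at $M_0\asymp D^{3/2}$ and identify the optimal test (Section 5). Between the two transitions, the model generalizes, yet its pretraining tasks can be recognized with vanishing error. The proofs are in the appendices and do not use the replica method.

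## 2 Related Work

**Task Diversity in ICL.** We use the reduced linear attention model of Zhang et al. (2024). Lu et al. (2025), Letey et al. (2025) and Takanami et al. (2026) compute high-dimensional learning curves for this model or close variants, with isotropic, anisotropic and low-rank pools respectively. The last paper also predicts, by the replica method, a Gaussian description of the weights. That prediction motivates the change of variables in Appendix C. These works measure memorization through average errors and do not consider membership tests.

**Membership Inference.** Tracing individuals from released means is well understood (Sankararaman et al., 2009; Dwork et al., 2015). Tan et al. (2022) and Dorseuil et al. (2026) analyze black-box tests for single examples in linear regression. Closest to our question, Abascal et al. (2025) formulate inference of whole tasks in multitask learning and analyze an attack on Gaussian mean estimation. Loss thresholding goes back to Yeom et al. (2018). Sablayrolles et al. (2019) show that a calibrated loss is optimal *assuming* that the weights are sampled from a Gibbs distribution, and Suri et al. (2024) show that this conclusion can fail for SGD. We treat the exact empirical risk minimizer and derive the Gibbs form and its temperature.

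**Techniques.** Bounding the information about one sample by that about the dataset is standard (Bu et al., 2020). Aminian et al. (2021) relate information to the generalization gap exactly for Gibbs algorithms. Our analysis uses Gaussian integration by parts on residuals, as in Bellec and Zhang (2021), and the semigroup argument of Ledoux et al. (2015). Lemma 3 uses a smoothing idea related to Oliveira (2016) and Livshyts (2021).

## 3 Model

The model is that of Takanami et al. (2026), with inputs multiplied and tasks divided by $\sqrt D$. This leaves the labels and the learned matrix unchanged.

### 3.1 Pretraining Phase

Fix $A\in\mathbb R^{D\times r}$ with orthonormal columns and let $P=AA^\top$. The pool consists of independent tasks $w_1,\dots,w_{M_0}\sim\mathcal N(0,P/r)$.

Each prompt $\mu=1,\dots,M$ independently picks a uniform index $t(\mu)$. It contains $L$ demonstrations $(x_{\mu l},y_{\mu l})$ and one query $(x_\mu,y_\mu)$. Every pair is generated independently as
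$$x\sim\mathcal N(0,I_D),\qquad y=w_{t(\mu)}^\top x+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,1).$$

### 3.2 Attention Architecture

Reduced linear attention predicts $x_\mu^\top Wz_\mu$, where $z_\mu=L^{-1}\sum_l y_{\mu l}x_{\mu l}$. Pretraining returns
$$W^*=\arg\min_{W\in\mathbb R^{D\times D}}\sum_{\mu=1}^M\big(y_\mu-x_\mu^\top Wz_\mu\big)^2 .$$

### 3.3 Evaluation Protocol

Let $w_0\sim\mathcal N(0,P/r)$ be a fresh task. The **task memorization** error $\mathcal E_{\rm TM}$ is the mean squared error on a new noiseless prompt with $\tilde L$ demonstrations and task $w_1$. The **in-distribution generalization** error $\mathcal E_{\rm IDG}$ uses $w_0$ instead.

We add a **task recognition** protocol. A tester who knows $A$ and all parameters must distinguish
$$\mathbb P=\operatorname{Law}(w_1,W^*)\qquad\text{from}\qquad\mathbb Q=\operatorname{Law}(w_0,W^*).$$
The *advantage* of a test is its true positive rate minus its false positive rate. The best advantage is the total variation distance $\mathrm{TV}(\mathbb P,\mathbb Q)$. The divergence $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the mutual information $I(w_1;W^*)$.

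### 3.4 High-Dimensional Analysis

We fix $\sigma>0$ and let $D\to\infty$ with
$$r/D\to\rho\in(0,1],\quad L/D\to\alpha\in(0,\infty),\quad M/D^2\to\tau\in(1,\infty),\quad \tilde L\asymp D .$$
The condition $\tau>1$ is the data-rich regime of Takanami et al. They keep $\kappa=M_0/D$ fixed. We instead assume throughout that $M_0\ge D^{1+c}$ for some fixed $c>0$, which is deep in the generalizing phase. Define
$$\beta=\frac{L}{L+1+r(1+\sigma^2)},\qquad\theta=1-\beta,\qquad s^2=\sigma^2+\theta,\qquad m=M-D^2 .$$
The minimizer of the population loss over fresh tasks is $\beta P$, and its loss is $s^2$. Our results involve a signal-to-noise ratio $\Lambda$ and an inverse temperature $b$:
$$\Lambda^2=\frac1{M_0^2}\left(\frac{\beta^2r^2D}{2}+\frac{m\,r\beta\theta^2}{s^2}\right),\qquad b=\frac{m}{2s^2M_0}.$$
Writing $\sim$ for a ratio tending to one, and taking the limiting values of $\beta,\theta,s$, we have
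$$\Lambda^2\sim\Omega\,\frac{D^3}{M_0^2},\qquad \Omega=\frac{\rho^2\beta^2}{2}+\frac{(\tau-1)\rho\beta\theta^2}{s^2}.\tag{1}$$

## 4 Information Retained about a Pretraining Task

Our first result measures what the weights know about one task.

**Theorem 1 (Information per Task).** *If $D^{1+c}\le M_0\le D^{2-c}$, then*
$$I(w_1;W^*)\sim\frac{\Lambda^2}{2},\qquad \mathcal E_{\rm IDG}-\mathcal E_{\rm TM}\sim\frac{\Lambda^2}{b}.$$
*In particular, $I(w_1;W^*)\sim\frac b2\,(\mathcal E_{\rm IDG}-\mathcal E_{\rm TM})$.*

The proof is given in Appendix D. The gap is of order $D/M_0$ and vanishes throughout this range. The information is larger by a factor of order $M/M_0$, the number of times a task is repeated. The two terms of (1) have different origins.

**The Noise Channel.** Along a pretraining task, the variance of the estimation noise in $W^*$ is reduced by a relative amount $\beta r/M_0$. This is the memorization noise of Takanami et al. Each of the $D$ rows of $W^*$ gives one observation of the reduction, which yields the first term.

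**The Regularization Channel.** Finite contexts shrink the learned map from $P$ to $\beta P$, the implicit regularization described by the same authors. The shrinkage is slightly weaker along a pretraining task. This shifts the mean of $W^*$ and yields the second term.

## 5 The Forgetting Transition

### 5.1 The Optimal Test

For a candidate task $w$, let
$$\ell(w)=\frac{\|(I-W^*)w\|^2}{\|w\|^2},\qquad \bar\ell=\frac{\|(I-W^*)P\|_F^2}{r},\qquad X=b\,\big(\bar\ell-\ell(w)\big).$$
Here $\ell(w)$ is the normalized error of the predictor on task $w$ in the limit of a long test prompt, and $\bar\ell$ is its average over fresh tasks. Let $F_0$ be the standard normal distribution function.

**Theorem 2 (Forgetting Transition).** *For $M_0\ge D^{1+c}$,*
$$\mathrm{TV}(\mathbb P,\mathbb Q)=2F_0(\Lambda/2)-1+o(1),$$
*and the test $\{X>\Lambda^2/2\}$ attains this advantage up to $o(1)$. Thus the best advantage tends to one if $M_0\ll D^{3/2}$ and to zero if $M_0\gg D^{3/2}$.*

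*If $\Lambda\to\Lambda_*\in(0,\infty)$, then*
$$\log\frac{d\mathbb P}{d\mathbb Q}=X-\frac{\Lambda_*^2}{2}+o(1)\tag{2}$$
*in probability under both laws. Moreover, $X$ converges to $\mathcal N(0,\Lambda_*^2)$ under $\mathbb Q$ and to $\mathcal N(\Lambda_*^2,\Lambda_*^2)$ under $\mathbb P$. At false positive rate $a\in(0,1)$, the best true positive rate tends to $F_0(F_0^{-1}(a)+\Lambda_*)$.*

The proof is given in Appendix E. Equation (2) says that the posterior of a pretraining task is asymptotically proportional to its prior times $e^{-b\ell(w)}$. We can write $b=(M/M_0)/(2\mathcal E_0)$, where $\mathcal E_0=s^2M/m$ is the asymptotic error on a fresh pretraining prompt (Lemma 6). Each repetition of a task therefore adds $1/(2\mathcal E_0)$ to the inverse temperature.

**Corollary 3 (Limits of Recall).** *Assume $D^{1+c}\le M_0\le D^{2-c}$ and fix $\eta\in(0,1)$.*

1. *Suppose that $e^{o(D)}$ unit vectors are computed from $W^*$. The expected fraction of pool tasks whose absolute cosine with one of them is at least $\eta$ tends to zero.*
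2. *For $k\le(1-\eta)M_0$, we have $I(w_1;W^*\mid w_2,\dots,w_k)\sim\Lambda^2/2$.*

### 5.2 Theoretical Explanation

We never compute the density of $W^*$. We bound the information about the whole pool by $(1+o(1))M_0\Lambda^2/2$ and divide it among the independent tasks. We then show that the single statistic $X$ already carries $(1-o(1))\Lambda^2/2$ nats. At the transition the two bounds differ by $o(1)$, which forces $X$ to be asymptotically sufficient.

### 5.3 Implications

**A Small Gap Does Not Certify Forgetting.** Theorem 1 gives
$$\kappa\,(\mathcal E_{\rm IDG}-\mathcal E_{\rm TM})\to\frac{s^2\rho^2\beta^2}{\tau-1}+2\rho\beta\theta^2 .\tag{3}$$
This decreases in $\tau$, whereas $\Omega$ increases. More prompts shrink the gap and make the tasks easier to recognize.

**Long, Clean Contexts Do Not Erase the Tasks.** Let $\alpha\to\infty$ after $D\to\infty$. Then (3) becomes $\sigma^2\rho^2/(\tau-1)$. This agrees at large $\kappa$ with the gap $\sigma^2\rho^2/((\tau-1)(\kappa-\rho))$ given by the order parameters of Takanami et al., and it vanishes as $\sigma\to0$. In contrast, $\Omega\to\rho^2/2$. In this limit the transition $\Lambda=1$ lies at
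$$M_0=r\sqrt{D/2},$$
regardless of $\sigma$ and $\tau$.

## 6 Conclusion

Linear attention generalizes once it has many more than $D$ tasks, but it forgets them only beyond $D^{3/2}$. In between, its tasks can be recognized from their loss, although at most a vanishing fraction can be recovered. Our proofs require $\sigma>0$, $\tau>1$ and $M_0\ge D^{1+c}$. They do not cover interpolating models or softmax attention.

# Supplementary Materials

## A Summary of Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator (or Euclidean), Frobenius and nuclear norms, and $\hat w=w/\|w\|$. Matrices of size $D\times D$ are also viewed as vectors in $\mathbb R^p$, where $p=D^2$. The standard Gaussian law on $\mathbb R^p$ is $\mathcal N_p$.

The notation $\xi\prec a$, or $\xi=O_\prec(a)$, means that for every $k\ge1$ and $\eta>0$ we have $(\mathbb E|\xi|^k)^{1/k}\le D^\eta a$ for all large $D$. For matrices it refers to the operator norm unless stated otherwise. It is preserved by products, conditional expectations, and maxima over polynomially many uniformly dominated variables.

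We may assume $c\le1/4$. The error scales are
$$n=1+M/M_0,\qquad\zeta=\sqrt{n/D},\qquad\delta=D^{-1/2}+n/D .$$
For large $D$, $\zeta^2\le\delta\le2\zeta=O(D^{-c/2})$. If also $M_0\le D^{2-c}$, then
$$\delta/\zeta=O(D^{-c/2}),\qquad M_0\Lambda^2\asymp D^2\zeta^2.\tag{4}$$

Let $C=P/(r\beta)+(1+\sigma^2)(I-P)/L$, whose eigenvalues are of order $1/D$. Set $\sigma_1=\sigma/s$ and
$$u_\mu=C^{-1/2}z_\mu,\quad f_\mu=\frac{w_{t(\mu)}-\beta Pz_\mu}{s},\quad\phi_\mu=x_\mu u_\mu^\top,\quad N=\frac{(W^*-\beta P)C^{1/2}}{s}.$$
Then $N$ is the least-squares coefficient of the responses $x_\mu^\top f_\mu+\sigma_1\epsilon_\mu$ on the features $\phi_\mu$. Let $\Phi$ be the $M\times p$ matrix with rows $\phi_\mu$, and let $\mathcal H=\Phi^\top\Phi$. Finally, define
$$\hat C=\frac1M\sum_\mu u_\mu u_\mu^\top,\qquad\hat F=\frac1M\sum_\mu f_\mu u_\mu^\top,\qquad\Delta=\frac1{M_0}\sum_{t=1}^{M_0}(rw_tw_t^\top-P),$$
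$$\lambda=\theta\sqrt{\frac{m}{s^2r\beta}}\asymp\sqrt D,\qquad\text{so that}\qquad\Lambda^2=\frac{\beta^2r^2(D+2\lambda^2)}{2M_0^2}.$$
The *contexts* $\mathcal C$ consist of the pool, the assignment $t(\cdot)$ and all demonstrations. We write $\mathbb E_{\mathcal C}=\mathbb E[\,\cdot\mid\mathcal C]$, which averages over the independent standard Gaussian vectors $\omega_\mu=(x_\mu,\epsilon_\mu)$.

## B Preliminary Lemmas in Random Matrix Theory

Besides textbook Gaussian estimates, we use three known facts.

- **(T1)** (Moment form of Rudelson, 1999.) Let $a_\mu$ be independent vectors whose number and dimension are polynomial in $D$. Let $a_*$ be the $L^{2k}$ norm of $\max_\mu\|a_\mu\|$. The $L^k$ norm of $\|\sum_\mu(a_\mu a_\mu^\top-\mathbb Ea_\mu a_\mu^\top)\|$ is at most $K_k(\log D)\big(a_*\|\sum_\mu\mathbb Ea_\mu a_\mu^\top\|^{1/2}+a_*^2\big)$.
- **(T2)** (Pisier, 1986.) Let $\omega,\omega'$ be independent standard Gaussian vectors, and let $g$ be a Gaussian Sobolev map into a finite-dimensional normed space. Then $\mathbb E\|g(\omega)-\mathbb Eg\|^k\le(\pi/2)^k\,\mathbb E\|g'(\omega)\omega'\|^k$.
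- **(T3)** (De Bruijn's identity; Otto and Villani, 2000.) Let $Y$ have a finite second moment, and let $Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}\,Z$ with $Z\sim\mathcal N_p$ independent. The Fisher information $\mathcal I_t$ of $Y_t$ relative to $\mathcal N_p$ is nonincreasing. Moreover, $\mathrm{KL}(Y\|\mathcal N_p)=\int_0^\infty\mathcal I_t\,dt$, and the quadratic Wasserstein distance from $Y$ to $\mathcal N_p$ is at most $\int_0^\infty\mathcal I_t^{1/2}dt$.

### B.1 Statistics of the Contexts

**Lemma 1.** *For one prompt with a random task, $\mathbb Euu^\top=I$, $\mathbb Efu^\top=0$ and $\mathbb E\|f\|^2+\sigma_1^2=1$. For $a=(u,\sqrt Df)$, uniformly over deterministic matrices $T$,*
$$\|Ta\|^2=\mathbb E\|Ta\|^2+O_\prec(\|T\|\,\|T\|_F).$$

*Proof.* Let $v=\|w\|^2+\sigma^2$. Given $w$ and its label $y$, a demonstration input has law $\mathcal N(wy/v,\,I-ww^\top/v)$. Hence we can represent
$$z=\frac QLw+\frac{\sqrt Q}{L}(vI-ww^\top)^{1/2}h,\tag{5}$$
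where $Q\sim\chi^2_L$, $h\sim\mathcal N(0,I_D)$ and $w$ are independent. In particular,
$$\mathbb E[z\mid w]=w,\qquad\mathbb E[zz^\top\mid w]=(1+1/L)ww^\top+vI/L.\tag{6}$$
Averaging over $w$ gives $\mathbb Ezz^\top=C$ and $\mathbb Ewz^\top=\beta PC$. The three identities follow.

Next, $(vI-ww^\top)^{1/2}=\sqrt v\,I-(\sqrt v-\sigma)\hat w\hat w^\top$. Both $Q/L-1$ and $\|w\|^2-1$ are $O_\prec(D^{-1/2})$. Thus $z$ is within $O_\prec(D^{-1/2})$ of $w+\sqrt{(1+\sigma^2)/L}\,h$. Consequently $\|a-a^0\|\prec1$ for a centered Gaussian vector $a^0$ with bounded covariance.

For $a^0$ the claim is the Hanson–Wright inequality. Since $\|Ta^0\|\prec\|T\|_F$, replacing $a^0$ by $a$ changes the squared norm and its mean by $O_\prec(\|T\|\|T\|_F)$. ∎

**Lemma 2.** *We have $\|\Delta\|+|\operatorname{tr}\Delta|\prec\zeta$ and*
$$\hat C=I+\beta\Delta+O_\prec(D^{-1/2}),\qquad\sqrt m\,\hat F=\lambda\beta\Delta+O_\prec(1).$$

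*Proof.* The first claim is the standard Wishart bound, since $D/M_0\le\zeta^2$. By (6),
$$\mathbb E[\hat C\mid\text{pool}]=I+\beta(1+1/L)\Delta+\frac{\operatorname{tr}\Delta}{rL}C^{-1},$$
$$\mathbb E[\hat F\mid\text{pool}]=\frac{\sqrt\beta}{s\sqrt r}\Big[(\theta-\beta/L)\Delta-\frac{\beta\operatorname{tr}\Delta}{L}P\Big].$$
Given the pool, the vectors $(u_\mu,\sqrt Df_\mu)$ are independent. They have norm $O_\prec(\sqrt D)$, and by (6) their conditional second-moment matrix is $O_\prec(1)$. By (T1), $\hat C$ and $\sqrt D\hat F$ are within $O_\prec(D^{-1/2})$ of their conditional means. ∎

### B.2 Conditioning of the Hessian

**Lemma 3.** *Condition on any assignment and delete any fixed set of at most $D$ prompts. The remaining Hessian $\mathcal H_-$ satisfies $\|\mathcal H_-^{-1}\|\prec D^{-2}$, uniformly in these choices. Unconditionally, $\|\mathcal H\|\prec D^2$ and $\|\hat C^{-1}\|\prec1$.*

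*Proof.* Let $\Phi_-$ consist of the remaining $M'$ rows. Since $\tau>1$, there are constants $a<1$ and $c_1>0$ with $a^2M'\ge(1+c_1)p$. Below, $K,K'$ denote constants.

By (5), given $(w,Q)$ the vector $u$ is Gaussian with covariance at least $c_0(Q/L)I$, for a constant $c_0>0$. Let $\|V\|_F\ge1/2$. Anderson's inequality, followed by Jensen's inequality over the squared singular values of $V$, gives
$$\mathbb E[\|Vu\|^{-a}\mid w]\le K\,\mathbb E\|Vh\|^{-a}\le K\|V\|_F^{-a}\,\mathbb E|h_1|^{-a}\le K'.$$
Integrating first over the query input, we obtain for every $\eta>0$
$$\mathbb E\big[e^{-\langle V,\phi\rangle^2/2\eta^2}\mid w\big]=\mathbb E\big[(1+\|Vu\|^2/\eta^2)^{-1/2}\mid w\big]\le K'\eta^a.$$

Take $\varepsilon\le1/2$ and $\eta=\varepsilon^a$. Normalize Lebesgue measure so that the unit ball of $\mathbb R^p$ has volume one, and set
$$\mathcal J=\int_{1/2\le\|V\|_F\le3/2}e^{-\|\Phi_-V\|^2/2\eta^2}\,dV .$$
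The rows are independent given the pool and assignment, so $\mathbb E\mathcal J\le(3/2)^p(K'\varepsilon^{a^2})^{M'}$.

Consider the event that $\|\Phi_-\|_F^2\le\varepsilon^{2a-2}M'p$ and some unit vector $V_0$ has $\|\Phi_-V_0\|^2\le\varepsilon^2M'$. On the ball of radius $\varepsilon$ around $V_0$, the average of $\|\Phi_-V\|^2$ is at most
$$\varepsilon^2M'+\varepsilon^2\|\Phi_-\|_F^2/p\le2\eta^2M'.$$
Jensen's inequality gives $\mathcal J\ge\varepsilon^pe^{-M'}$. By Markov's inequality, the event has probability at most $(K\varepsilon^{c_1})^p$.

All moments of $\|\Phi_-\|_F^2/(M'p)$ are bounded. Therefore, for every $k$,
$$\Pr\{\lambda_{\min}(\mathcal H_-)\le\varepsilon^2M'\}\le(K\varepsilon^{c_1})^p+K_k\varepsilon^k .$$
Integrating this tail proves the first claim.

The bound on $\|\mathcal H\|$ follows from (T1) given $\mathcal C$, because $\|\mathbb E_{\mathcal C}\mathcal H\|=M\|\hat C\|$ and $\|\phi_\mu\|_F\prec D$. Finally, testing $\mathcal H$ on matrices supported on the first row gives $\lambda_{\min}(\mathcal H)\le M\lambda_{\min}(\hat C)\max_\mu(x_\mu)_1^2$. ∎

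With $U=\sqrt m\,\hat F\hat C^{-1}$, Lemmas 2 and 3 yield
$$\hat C^{-1}=I-\beta\Delta+O_\prec(\delta),\qquad U=\lambda\beta\Delta+O_\prec(\sqrt D\,\delta).\tag{7}$$

## C Statistics of the Solution Given the Contexts

Define
$$e_\mu=f_\mu-Nu_\mu,\qquad q_\mu=\|e_\mu\|^2+\sigma_1^2,\qquad R_\mu=x_\mu^\top e_\mu+\sigma_1\epsilon_\mu,\qquad\psi_\mu=e_\mu u_\mu^\top .$$
The $R_\mu$ are the residuals, so $\sum_\mu R_\mu\phi_\mu=0$. Let $\chi_\mu=\operatorname{tr}(\mathcal H^{-1}\mathcal U_\mu)$, where $\mathcal U_\mu$ is the operator $V\mapsto Vu_\mu u_\mu^\top$.

### C.1 Leaving One Task Out

**Lemma 4.** *The variables $\|N\|_F$, $q_\mu$ and $R_\mu$ are $O_\prec(1)$. Moreover,*
$$\chi_\mu=\operatorname{tr}\mathcal H^{-1}+O_\prec(\delta),\qquad q_\mu=1+\|N\|_F^2+O_\prec(1)\,(\delta+\|N\|).$$

*Proof.* The response vector has norm $O_\prec(D)$, so Lemma 3 gives $\|N\|_F\prec1$.

Condition on the assignment and let $J=\{\nu:t(\nu)=t(\mu)\}$. We have $|J|\prec n$. The event $|J|>D$ has probability smaller than every power of $D$. We may discard it, since Lemma 3 gives polynomial moment bounds for every variable in the statement. A minus sign marks quantities computed from the fit without the prompts in $J$. The pair $(\mathcal H_-,N_-)$ is independent of those prompts and of their task, and $\|N_-\|_F\prec1$.

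*Residuals.* Apply Lemma 1 with $T=(-N_-,\,D^{-1/2}I)$. For $\nu\in J$,
$$q_\nu^-=1+\|N_-\|_F^2+O_\prec(1)\,(\|N_-\|+D^{-1/2}).\tag{8}$$
Hence $R_\nu^-\prec1$. The normal equations give
$$N-N_-=\mathcal H^{-1}\sum_{\nu\in J}R_\nu^-\phi_\nu=\mathcal H_-^{-1}\sum_{\nu\in J}R_\nu\phi_\nu.\tag{9}$$
Let $\Phi_J$ consist of the rows in $J$. Since $\|\mathcal H^{-1}\Phi_J^\top\|\le\|\mathcal H^{-1}\|^{1/2}$, the first expression yields $\|N-N_-\|_F\prec\sqrt n/D$. Thus $\|(N-N_-)u_\mu\|\prec\zeta$ and $q_\mu\prec1$.

The same estimate applies to the fit that omits only prompt $\mu$. That fit is independent of $\omega_\mu$, so its residual at $\mu$ is $O_\prec(1)$. This residual bounds $R_\mu$ in absolute value.

*The variables $q_\mu$.* By the second expression in (9),
$$q_\mu-q_\mu^-=\|(N-N_-)u_\mu\|^2-2\sum_{\nu\in J}R_\nu\,x_\nu^\top\big[\mathcal H_-^{-1}(e_\mu^-u_\mu^\top)\big]u_\nu .$$
The vector multiplying $x_\nu^\top$ is independent of $x_\nu$ and has norm $O_\prec(1/D)$. Therefore $q_\mu-q_\mu^-\prec n/D$. Combining this with (8) and the bound on $N-N_-$ proves the claim for $q_\mu$.

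*The variables $\chi_\mu$.* The operator $\mathcal H_-^{-1}-\mathcal H^{-1}$ is positive semidefinite and has rank at most $|J|$. Its trace is thus $O_\prec(n/D^2)$, and $\chi_\mu^--\chi_\mu\prec n/D$.

We can write $\chi_\mu^-=u_\mu^\top Tu_\mu$, where $T\succeq0$ is the sum of the $D$ diagonal blocks of $\mathcal H_-^{-1}$. Here $\|T\|\prec1/D$ and $\operatorname{tr}T=\operatorname{tr}\mathcal H_-^{-1}\prec1$. Lemma 1 applied to $T^{1/2}$ gives $\chi_\mu^-=\operatorname{tr}\mathcal H_-^{-1}+O_\prec(D^{-1/2})$. ∎

### C.2 An Exact Stein Identity

Let $\Psi$ be the matrix with rows $\psi_\mu$, and define
$$\Xi_0=\sum_\mu\Big[\langle\psi_\mu,\mathcal H^{-1}\phi_\mu\rangle+R_\mu(\chi_\mu-\operatorname{tr}\mathcal H^{-1})\Big]\phi_\mu,$$
$$\mathcal K=\mathcal H^{-1}\big(\Phi^\top\operatorname{diag}(q)+\Psi^\top\operatorname{diag}(R)\big)\Phi .$$

**Lemma 5.** *For almost every $\mathcal C$ and every $C^1$ map $F:\mathbb R^p\to\mathbb R^p$ with bounded derivative,*
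$$\mathbb E_{\mathcal C}\big\langle M(N\hat C-\hat F)+\Xi_0,\,F(N)\big\rangle=\mathbb E_{\mathcal C}\operatorname{tr}\big(F'(N)\mathcal K\big).\tag{10}$$
*Moreover, $\|\Xi_0\|_F\prec D^2\delta$.*

*Proof.* Differentiate the normal equations with respect to $\omega_\mu$ in a direction $(a,a')\in\mathbb R^D\times\mathbb R$:
$$\mathcal H\dot N=(a^\top e_\mu+a'\sigma_1)\phi_\mu+R_\mu\,au_\mu^\top.\tag{11}$$
Consider the vector field $V_\mu=\langle\phi_\mu,F(N)\rangle\,(e_\mu,\sigma_1)$. It satisfies
$$\sum_\mu\omega_\mu^\top V_\mu=\Big\langle\sum_\mu R_\mu\phi_\mu,\,F\Big\rangle=0 .$$
Gaussian integration by parts gives $\mathbb E_{\mathcal C}\sum_\mu\operatorname{div}_{\omega_\mu}V_\mu=0$. By (11),
$$\operatorname{div}_{\omega_\mu}V_\mu=\langle\psi_\mu,F\rangle+\big\langle\phi_\mu,F'\mathcal H^{-1}(q_\mu\phi_\mu+R_\mu\psi_\mu)\big\rangle-\langle\phi_\mu,F\rangle\big(\langle\psi_\mu,\mathcal H^{-1}\phi_\mu\rangle+R_\mu\chi_\mu\big).$$
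We have $\sum_\mu\psi_\mu=M(\hat F-N\hat C)$. The normal equations allow us to subtract $\operatorname{tr}\mathcal H^{-1}$ from every $\chi_\mu$. This proves (10).

To justify the integration by parts, note that $N$ and its derivatives have any prescribed number of moments for large $D$, by Lemma 3. On almost every coordinate line, $N$ is a locally integrable rational function, so it has no real pole. Hence $N$ and $V_\mu$ are Gaussian Sobolev maps.

Finally, $\|\psi_\mu\|_F\prec\sqrt D$, so Lemmas 3 and 4 show that each bracket in $\Xi_0$ is $O_\prec(\delta)$. Since $\|\Phi\|\sqrt M\prec D^2$, the bound on $\Xi_0$ follows. ∎

**Lemma 6.** *We have $1+\|N\|_F^2=M/m+O_\prec(\delta)$ and $\|(m/M)\mathcal K-I\|_F\prec D\delta$.*

*Proof.* Constant maps $F$ in (10) give $\|\mathbb E_{\mathcal C}N-\hat F\hat C^{-1}\|_F\prec\delta$. Lemma 2 gives $\|\hat F\|\prec\zeta/\sqrt D$. Hence $\|\mathbb E_{\mathcal C}N\|\prec\delta$ and $\|\mathbb E_{\mathcal C}N\|_F\prec\zeta$.

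By (11), the derivative of $N$ with respect to all the $\omega_\mu$, as a map into Frobenius norm, has norm at most
$$\|\mathcal H^{-1}\|^{1/2}\max_\mu q_\mu^{1/2}+\|\mathcal H^{-1}\|\,(M\|\hat C\|)^{1/2}\max_\mu|R_\mu|\prec1/D .$$
A centered Gaussian $D\times D$ matrix with covariance at most $v^2I_p$ has operator norm $O(v\sqrt D)$ in every $L^k$. So (T2) gives $\|N-\mathbb E_{\mathcal C}N\|\prec D^{-1/2}$, and thus $\|N\|\prec\delta$.

Put $\bar q=1+\mathbb E_{\mathcal C}\|N\|_F^2$. Applying (T2) to $\|N\|_F^2$ gives $1+\|N\|_F^2=\bar q+O_\prec(1/D)$. Lemma 4 now yields $q_\mu=\bar q+O_\prec(\delta)$. Therefore
$$\|\mathcal K-\bar qI\|_F\le\|\mathcal H^{-1}\|\Big(\|\mathcal H\|\sqrt M\max_\mu|q_\mu-\bar q|+\|\Psi\|_F\|\Phi\|\max_\mu|R_\mu|\Big)\prec D\delta,$$
where we used $\|\Psi\|_F\prec D^{3/2}$.

It remains to identify $\bar q$. Take $F(N)=N\hat C^{-1}$ in (10). We have $\langle\hat F,\mathbb E_{\mathcal C}N\hat C^{-1}\rangle\prec\zeta^2\le\delta$, and (7) gives $\operatorname{tr}F'=D\operatorname{tr}\hat C^{-1}=p+O_\prec(D^2\delta)$. Also $\|F'\|_F\prec D$. The identity becomes
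$$M(\bar q-1)=p\,\bar q+O_\prec(D^2\delta),$$
so $\bar q=M/m+O_\prec(\delta)$. ∎

### C.3 From the Stein Identity to Entropy

Set $G=\sqrt mN$ and $Y=(G-U)\hat C^{1/2}$.

**Proposition 7.** *We have*
$$\|\mathbb E_{\mathcal C}Y\|_F\prec D\delta,\qquad\|\mathbb E_{\mathcal C}Y^\top Y-DI\|_1\prec D^2\delta,\qquad\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Y\mid\mathcal C)\,\|\,\mathcal N_p\big)\prec D^2\delta^2.$$
*There is also a coupling with $Z\sim\mathcal N_p$, independent of $\mathcal C$, such that $\mathbb E\|Y-Z\|_F^2\prec D^2\delta^2$.*

*Proof.* Apply (10) to the map $N\mapsto F(Y)\hat C^{-1/2}$ and multiply by $\sqrt m/M$. This gives
$$\mathbb E_{\mathcal C}\langle Y+\Xi,F(Y)\rangle=\mathbb E_{\mathcal C}\operatorname{tr}\big(F'(Y)(I+\mathcal D)\big).\tag{12}$$
Here $\Xi=(\sqrt m/M)\,\Xi_0\hat C^{-1/2}$, and $\mathcal D$ is the conjugate of $(m/M)\mathcal K-I$ by right multiplication with $\hat C^{1/2}$. By Lemmas 3, 5 and 6,
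$$\varepsilon^2:=\mathbb E_{\mathcal C}\big(\|\Xi\|_F^2+\|\mathcal D\|_F^2\big)\prec D^2\delta^2.$$
Constant maps $F$ give the first claim. The map $F(Y)=YT$ gives
$$|\langle\mathbb E_{\mathcal C}Y^\top Y-DI,\,T\rangle|\le\|T\|\,\mathbb E_{\mathcal C}\big(\|\Xi\|_F\|Y\|_F+D\|\mathcal D\|_F\big).$$
Since $\|Y\|_F\prec D$, the second claim follows by duality.

Now use (T3) given $\mathcal C$, following Ledoux et al. (2015). Apply (12) in $Y$ and Gaussian integration by parts in the auxiliary variable $Z$:
$$\mathbb E_{\mathcal C}\big[\langle Y_t,F(Y_t)\rangle-\operatorname{div}F(Y_t)\big]=\mathbb E_{\mathcal C}\Big\langle-e^{-t}\Xi+\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}\,\mathcal D^\top Z,\;F(Y_t)\Big\rangle .$$
So the relative score of $Y_t$ is the conditional expectation, given $Y_t$, of the first argument on the right. It follows that $\mathcal I_t\le\varepsilon^2/(e^{2t}-1)$. The Wasserstein distance is therefore at most $\pi\varepsilon/2$. Choosing optimal couplings measurably in $\mathcal C$ gives the stated coupling.

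Given also the query inputs, $N$ is Gaussian with covariance $\sigma_1^2\mathcal H^{-1}$. Convexity of Fisher information gives
$$\mathcal I_0\le\frac{2\|\hat C^{-1}\|\,\mathbb E_{\mathcal C}\operatorname{tr}\mathcal H}{m\sigma_1^2}+2\,\mathbb E_{\mathcal C}\|Y\|_F^2\prec D^2 .$$
Splitting the entropy integral at $t=D^{-2}$ bounds it by $D^{-2}\mathcal I_0+O(\varepsilon^2\log D)\prec D^2\delta^2$. ∎

## D Proof of Theorem 1

### D.1 Upper Bound on the Information

The tasks are independent and exchangeable, and $G$ is an invertible function of $W^*$. Hence
$$M_0\,I(w_1;W^*)\le I(\text{pool};G)\le I(\mathcal C;G)\le\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(G\mid\mathcal C)\,\|\,\mathcal N_p\big).$$
Since $G=Y\hat C^{-1/2}+U$, the conditional divergence of $G$ equals that of $Y$ plus
$$\frac D2\log\det\hat C+\frac12\langle\mathbb E_{\mathcal C}Y^\top Y,\hat C^{-1}-I\rangle+\langle\mathbb E_{\mathcal C}Y,U\hat C^{-1/2}\rangle+\frac12\|U\|_F^2 .$$
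By (7), $\|\hat C^{-1}-I\|\prec\zeta$ and $\|U\|_F\prec D\zeta$. Proposition 7 shows that the conditional divergence of $G$ is
$$\frac D2\big[\log\det\hat C+\operatorname{tr}(\hat C^{-1}-I)\big]+\frac12\|U\|_F^2+O_\prec(D^2\zeta\delta).$$
Taylor expansion shows that the bracket is $\frac12\|\hat C-I\|_F^2+O_\prec(D\zeta^3)$. Now use Lemma 2, equation (7) and $\mathbb E\|\Delta\|_F^2=r(r+1)/M_0$:
$$M_0\,I(w_1;W^*)\le I(\text{pool};W^*)\le\frac{\beta^2(D+2\lambda^2)}{4}\,\frac{r(r+1)}{M_0}+O_\prec(D^2\zeta\delta).\tag{13}$$
This holds for all $M_0\ge D^{1+c}$. For the rest of this appendix, assume also $M_0\le D^{2-c}$. By (4), the right side of (13) is then $(1+o(1))M_0\Lambda^2/2$.

### D.2 The Mean of the Statistic and the Gap

Let $\Gamma=(G-\lambda I)P$ and $B=\Gamma^\top\Gamma$. A circle denotes the traceless part on the task subspace, so $B^\circ=B-(\operatorname{tr}B/r)P$. For $w$ in that subspace, $(I-W^*)w=-s\sqrt{r\beta/m}\;\Gamma w$. Therefore
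$$X=-\frac{\beta r}{2M_0}\,\hat w^\top B^\circ\hat w .$$
Expand $G-\lambda I=Y\hat C^{-1/2}+(U-\lambda I)$. In $\mathbb E_{\mathcal C}B$, the cross terms have nuclear norm $O_\prec(D^2\delta)$, because $\|\mathbb E_{\mathcal C}Y\|_F\prec D\delta$ and $\|U-\lambda I\|_F\prec D$. Proposition 7 and (7) then give, in nuclear norm,
$$\mathbb E_{\mathcal C}B=(D+\lambda^2)P-\beta(D+2\lambda^2)\Delta+O_\prec(D^2\delta).\tag{14}$$

Let $\tilde\Delta=M_0^{-1}\sum_t(r\hat w_t\hat w_t^\top-P)$. This matrix is traceless, and $\|\tilde\Delta\|\prec\zeta$ by (T1). A direct calculation gives $\mathbb E\langle\Delta,\tilde\Delta\rangle=r(r-1)/M_0$. By exchangeability, (14) and (4),
$$\mathbb E_{\mathbb P}X=-\frac{\beta}{2M_0}\,\mathbb E\langle B,\tilde\Delta\rangle=(1+o(1))\Lambda^2.\tag{15}$$

By (6) with no label noise, the test error on task $w$ is
$$\|(I-W^*)w\|^2+\big(\|W^*w\|^2+\|w\|^2\|W^*\|_F^2\big)/\tilde L .$$
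This is a quadratic form in $w$, and the second moments of the pool and of a fresh task differ by $\Delta/r$. Since $\|W^*\|_F^2\prec D$, the second term contributes $O_\prec(\zeta/D)$ to the gap. Using (14) and $\mathbb E\operatorname{tr}\Delta=0$,
$$\mathcal E_{\rm IDG}-\mathcal E_{\rm TM}=-\frac{s^2\beta}{m}\,\mathbb E\langle B,\Delta\rangle+O_\prec(\zeta/D)=\frac{r+1}{r}\,\frac{\Lambda^2}{b}+O_\prec(\zeta\delta).$$
As $\Lambda^2/b\asymp\zeta^2$, this proves the formula for the gap.

### D.3 A Statistic with Exponential Moments

Let $a_0=2(6\sqrt D+\lambda)$. Obtain $\Gamma^\flat$ by capping the singular values of $\Gamma$ at $a_0$. This is the Frobenius projection onto the operator-norm ball of radius $a_0$. Define
$$B^\flat=\Gamma^{\flat\top}\Gamma^\flat,\qquad T=-\frac{\beta}{M_0}(B^\flat)^\circ,\qquad X^\flat=\frac r2\,\hat w^\top T\hat w .$$
The matrix $T$ is a function of $W^*$, and $\|T\|=O(D/M_0)=o(1)$ deterministically.

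**Lemma 8.** *Under both $\mathbb P$ and $\mathbb Q$, we have $\mathbb E|X-X^\flat|=o(\Lambda^2)$. The variable $\mathcal V=\frac12\|T\|_F^2(1+4\|T\|)$ satisfies $\mathbb E|\mathcal V-\Lambda^2|=o(\Lambda^2)$, and*
$$\log\mathbb E_{\mathbb Q}\big[e^{tX^\flat}\mid W^*\big]\le t^2\mathcal V/2\qquad(0\le t\le2).\tag{16}$$

*Proof.* Take $Z$ from Proposition 7, and put
$$\Gamma_0=(Z-\lambda I)P,\qquad\Gamma_1=(Z\hat C^{-1/2}+U-\lambda I)P .$$
We work on the event that $\|Z\|\le3\sqrt D$, $\|\hat C^{-1}\|\le2$, $\|U\|\le\sqrt D$ and $\|\tilde\Delta\|\le1$. Its complement has probability smaller than every power of $D$, so it contributes negligibly to the expectations below. On this event, $\|\Gamma_0\|,\|\Gamma_1\|\le a_0/2$.

We have $B-B^\flat\succeq0$. In terms of the singular values $s_i$ of $\Gamma$,
$$\operatorname{tr}(B-B^\flat)=\sum_i(s_i^2-a_0^2)_+\le4\sum_i(s_i-a_0/2)_+^2\le4\|\Gamma-\Gamma_1\|_F^2\le8\|Y-Z\|_F^2 .$$
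The average of $r\hat w^\top(B-B^\flat)\hat w$ over fresh tasks is $\operatorname{tr}(B-B^\flat)$. Its average over the pool is $\langle B-B^\flat,P+\tilde\Delta\rangle\le2\operatorname{tr}(B-B^\flat)$. Under either law, therefore, $\mathbb E|X-X^\flat|\prec D^2\delta^2/M_0$. By (4), this is $o(\Lambda^2)$.

Let $B_0=\Gamma_0^\top\Gamma_0$. Projection is a contraction, so $\|B^\flat-B_0\|_F\le2a_0\|\Gamma-\Gamma_0\|_F$. Proposition 7 and (7) give $\mathbb E\|B^\flat-B_0\|_F^2\prec D^3\zeta^2$, which is $o(D^3)$.

Choose coordinates in which $P$ projects onto the first $r$ axes, and let $Z_i$ be the columns of $Z$. An off-diagonal entry of $B_0$ is $Z_i^\top Z_j-\lambda(Z_{ij}+Z_{ji})$. It is centered, with variance $D+2\lambda^2$ and fourth moment $O(D^2)$. Entries with disjoint indices are independent. The diagonal contributes $O(D^2)$ to $\mathbb E\|B_0^\circ\|_F^2$. Hence
$$\frac{\|B_0^\circ\|_F^2}{r^2(D+2\lambda^2)}\to1\quad\text{in }L^1.$$
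The same then holds for $(B^\flat)^\circ$, which proves the claim about $\mathcal V$.

Finally, write $\hat w=g/\|g\|$ with $g\sim\mathcal N(0,P)$. Then $X^\flat=\mathbb E[\frac12g^\top Tg\mid\hat w,W^*]$. By Jensen's inequality, the left side of (16) is at most $-\frac12\log\det(I-tT)$. Now use $\operatorname{tr}T=0$ and $-\log(1-x)\le x+\frac12x^2(1+2|x|)$ for $|x|\le\frac12$. ∎

### D.4 Matching the Bounds

Let $\mathcal Z=\mathbb E_{\mathbb Q}[e^{X^\flat}\mid W^*]$, and define a probability law by $d\mathbb G=(e^{X^\flat}/\mathcal Z)\,d\mathbb Q$. By (13), (15) and Lemma 8,
$$0\le\mathrm{KL}(\mathbb P\|\mathbb G)=I(w_1;W^*)-\mathbb E_{\mathbb P}X^\flat+\mathbb E\log\mathcal Z\le\frac{\Lambda^2}2-\Lambda^2+\frac{\Lambda^2}2+o(\Lambda^2).\tag{17}$$
The left inequality gives $I(w_1;W^*)\ge(1-o(1))\Lambda^2/2$. Together with (13), this completes the proof of Theorem 1. ∎

## E Proofs of Theorem 2 and Corollary 3

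By passing to subsequences, it suffices to treat three cases.

**Case $\Lambda\to0$.** If $M_0\le D^{7/4}$, Theorem 1 gives $I(w_1;W^*)\to0$. If $M_0>D^{7/4}$, equation (13) gives $I(w_1;W^*)\prec nD/M_0=O(D^{-1/2})$. In both cases Pinsker's inequality gives $\mathrm{TV}(\mathbb P,\mathbb Q)\to0$.

**Case $\Lambda\to\Lambda_*\in(0,\infty)$.** Under $\mathbb Q$, we have $X^\flat=(r/\|g\|^2)\cdot\frac12g^\top Tg$ with $g$ independent of $T$. Here $\operatorname{tr}T=0$, $\|T\|\to0$, and $\frac12\|T\|_F^2\to\Lambda_*^2$ in probability. By Lyapunov's theorem, the conditional law of $X^\flat$ given $W^*$ converges in probability to $\mathcal N(0,\Lambda_*^2)$. Equation (16) with $t=2$ gives uniform integrability, so $\mathcal Z\to e^{\Lambda_*^2/2}$ in probability.

By (17) and Pinsker's inequality,
$$\frac{d\mathbb P}{d\mathbb Q}-\frac{e^{X^\flat}}{\mathcal Z}\to0\quad\text{in }L^1(\mathbb Q).$$
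Since $X-X^\flat\to0$ in probability, (2) holds under $\mathbb Q$. Le Cam's first lemma transfers it to $\mathbb P$, and his third lemma gives the limit $\mathcal N(\Lambda_*^2,\Lambda_*^2)$ for $X$. The Neyman–Pearson lemma gives the error curve and the advantage.

**Case $\Lambda\to\infty$.** Let $\mathcal A=\{X^\flat<\frac34\Lambda^2\}$ and $X'=X^\flat+\frac1{32}\Lambda^2\mathbf 1_{\mathcal A}$. Then
$$e^{X'}\le e^{X^\flat}+e^{\frac34X^\flat+\frac7{32}\Lambda^2}.$$
By (16),
$$\log\mathbb E_{\mathbb Q}[e^{X'}\mid W^*]\le\log2+\tfrac12\Lambda^2+\tfrac12|\mathcal V-\Lambda^2|.$$
Apply the Donsker–Varadhan inequality given $W^*$ and average:
$$\mathbb E_{\mathbb P}X^\flat+\frac{\Lambda^2}{32}\,\mathbb P(\mathcal A)\le I(w_1;W^*)+\frac{\Lambda^2}{2}+o(\Lambda^2)=\Lambda^2+o(\Lambda^2).$$
Since $\mathbb E_{\mathbb P}X^\flat\sim\Lambda^2$, we get $\mathbb P(\mathcal A)\to0$. On the other hand, (16) with $t=\frac14$ gives
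$$\mathbb Q\big(X^\flat>\Lambda^2/4\mid W^*\big)\le e^{-\Lambda^2/16+\mathcal V/32}\to0\quad\text{in probability}.$$
By Lemma 8, $X-X^\flat=o(\Lambda^2)$ in probability under both laws. Both errors of the test $\{X>\Lambda^2/2\}$ therefore vanish. This proves Theorem 2. ∎

**Proof of Corollary 3.** For part 1, let $\mathcal B$ be the event that the candidate task has absolute cosine at least $\eta$ with a listed vector. By exchangeability, the expected fraction in question is $\mathbb P(\mathcal B)$. The spherical cap bound gives $\mathbb Q(\mathcal B)\le2e^{o(D)-r\eta^2/2}$. By data processing and Theorem 1,
$$\mathbb P(\mathcal B)\le\frac{I(w_1;W^*)+\log2}{\log(1/\mathbb Q(\mathcal B))}=O\Big(\frac{D^2}{M_0^2}+\frac1D\Big)\to0 .$$

For part 2, let $i_k=I(w_1;W^*\mid w_2,\dots,w_k)$. By independence, $i_k=I(w_1;W^*,w_2,\dots,w_k)$, which is nondecreasing in $k$. By exchangeability and the chain rule, $\sum_ki_k=I(\text{pool};W^*)$. Equation (13) and Theorem 1 then give
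$$0\le(M_0-k+1)(i_k-i_1)\le I(\text{pool};W^*)-M_0i_1=o(M_0\Lambda^2).$$
For $k\le(1-\eta)M_0$, this implies $i_k\sim\Lambda^2/2$. ∎
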